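# Block Coordinate Proximal Gradient Method for Pairwise Problems on Finite Sets: Smoothed Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cyclic block coordinate proximal gradient method when each block ranges over at most $q$ points and the blocks are coupled in pairs along an arbitrary graph. At the limiting step size, the method can need exponentially many sweeps. Suppose that the coupling terms are integer valued, that their weights are independent in $[-1,1]$ with densities at most $\phi$, and that $N$ bounds the size of the problem and of its data. For each fixed $q$, we prove that the expected number of sweeps is at most $\phi N^{O(1)}$. The bound holds from the worst starting point and for all constant step sizes up to the limiting one.

In particular, the FLIP method for Max-Cut has polynomial smoothed complexity on every graph, under both the cyclic and the uniformly random selection rule. For completely arbitrary selection rules we prove the bound $\phi N^{O(q\log\log N)}$, which improves the known bound $\phi N^{O(\sqrt{\log N})}$ for Max-Cut.

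## 1 Introduction

Block coordinate methods are a standard tool for the composite model

$$\min_x\ F(x)=f(x_1,\dots,x_m)+\sum_{i=1}^m g_i(x_i), \tag{1.1}$$

in which $f$ is differentiable and no function needs to be convex. Wang, Yuan, Zeng, Zhang and Zhou [16] analyzed a cyclic Bregman block coordinate proximal gradient (BCPG) method for (1.1), with step sizes controlled by per-block constants $L_i$. They examined how strong the stationarity of its limit is, notably for indicator functions of nonconvex sets. They closed by asking for conditions that explain its observed speed.

We take up these questions when each $\operatorname{dom}g_i$ is finite. Every feasible point is then Fréchet stationary, so the useful notion is that of a fixed point of the method. This notion becomes stronger as the step size grows. If $f$ is quadratic with scalar blocks of curvature $L_i>0$, the fixed points for the Euclidean steps $1/L_i$ are exactly the coordinatewise minimizers.

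The sufficient decrease estimate of [16] carries the factor $1/\lambda-L_i$, and it gives no bound at this limit. The difficulty is real. The limiting method includes cyclic FLIP for weighted Max-Cut, where finding a local optimum is PLS-complete and, from some starting points, every improving path is exponentially long [14].

Smoothed analysis [15] asks whether such examples survive a small random perturbation of the weights. For FLIP on general graphs, a polynomial bound has been an open problem, and the best bound we know of is $\phi m^{O(\sqrt{\log m})}$ [7].

We prove two results for pairwise problems with at most $q$ states per block. The precise model is Assumption 3.1.

(i) For fixed $q$, the cyclic and essentially cyclic BCPG methods stop after $\phi N^{O(1)}$ sweeps in expectation (Theorem 4.5). The same holds for uniform random sampling of the blocks (Corollary 4.6). The graph is arbitrary, the algorithm is not modified, and the starting point may be chosen after the weights are seen.

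(ii) The expected length of the longest descent path that changes one block at a time is at most $\phi N^{O(q\log\log N)}$ (Theorem 5.3). This covers every selection rule, including maximum block improvement. We do not obtain a polynomial bound in this generality.

Earlier analyses take a union bound over sequences of moves and pay for each move. For (i), we reconstruct a slow run from a short discrete message and a list of small real numbers. Different runs occupy disjoint regions in the space of such lists, so one volume estimate covers them all. For (ii), we count slow sequences recursively and use the randomness of a weight only at the time scale where it is needed.

## 2 Related Work

The per-block smoothness condition of [16] adapts the condition of Bauschke, Bolte and Teboulle [2]. Our probabilistic model is the bounded-density model of Beier and Vöcking [3].

For FLIP on a graph with $m$ vertices, Elsässer and Tscheuschner [8] proved a polynomial smoothed bound when the degree is $O(\log m)$. Etscheid and Röglin [10] proved a quasi-polynomial bound with exponent $O(\log m)$ for all graphs. Chen, Guo, Vlatakis-Gkaragkounis, Yannakakis and Zhang [7] lowered this exponent to $O(\sqrt{\log m})$. Angel, Bubeck, Peres and Wei [1] obtained a polynomial bound for complete graphs, later improved in [5].

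For a fixed number of states per block, quasi-polynomial bounds on general graphs are known for Max-$q$-Cut [5] and for network coordination games [6]. Polynomial bounds under degree restrictions appear in [12]. All these works bound the longest improving path. We know of no earlier polynomial bound on general graphs for the cyclic or the random rule.

We borrow several ideas. Summing the gains of a block that returns to an earlier state is due to [10], and was extended to several states in [5, 6]. Selecting a stretch with many repeated blocks is in the spirit of [1, 10]. Lemma 3.5 is a version of a lemma of Goemans, see [13]. Describing a sequence by the mistakes of a predictor is familiar from learning theory [11]. Lemma 5.1 uses the observation on binary digits behind the Erdős–Hajnal stepping-up construction [9].

## 3 Notation and Preliminaries

Write $X_i=\operatorname{dom}g_i$ and $X=X_1\times\dots\times X_m$. The point obtained from $x$ by giving block $i$ the value $b$ is denoted by $(b,x_{\ne i})$.

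**Assumption 3.1.** There are a finite set $E$ and integers $q\ge2$ and $N\ge\max\{16,q,m,|E|\}$ with the following properties.

1. Each $X_i$ is nonempty and has at most $q$ points, called *states*.
2. We have
$$f(x)=\sum_i f_i(x_i)+\sum_{e\in E}w_e\psi_e(x),$$
with $f_i$ differentiable. Each $\psi_e$ is a function of two distinct blocks, called the *ends* of $e$, and is affine in each of them. On $X$ it takes integer values in $[-N,N]$.
3. The functions $\gamma_i=f_i+g_i$ satisfy $|\gamma_i|\le N$ on $X_i$.
4. The weights $w_e\in[-1,1]$ are independent and have densities at most $\phi$.

Any function on $X_i\times X_j$ becomes affine in each block if the states are represented by unit vectors. Several terms may have the same ends. Note that $\phi\ge1/2$.

Put $\psi=(\psi_e)_{e\in E}$. On $X$ we have

$$F(x)=\sum_i\gamma_i(x_i)+\langle w,\psi(x)\rangle,\qquad \max_XF-\min_XF\le4N^2. \tag{3.1}$$

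Let $E_i$ be the set of terms having $i$ as an end. We view $\mathbb R^{E_i}$ as a subspace of $\mathbb R^E$.

A *move* is a triple $(i,a,b)$ with $a\ne b$, recording that block $i$ changes from $a$ to $b$. Its *gain* is the resulting decrease of $F$. A *descent path* is a succession of moves in $X$ with positive gains. We regard a list of moves as a word, and subwords are always contiguous.

A *cycle of block $i$* is a word that can be executed from some point of $X$, starts and ends with a move of $i$, and returns $i$ to its initial state. Other blocks may move in between. Its *vector* is

$$z=\sum\big(\psi(x^-)-\psi(x^+)\big),$$

where the sum runs over its moves of block $i$, and $x^-,x^+$ are the points before and after the move.

**Lemma 3.2.** *The vector $z$ belongs to $\mathbb Z^{E_i}$ and depends only on the word. For a cycle within a descent path of total gain at most $\varepsilon$, we have $0<\langle w,z\rangle\le\varepsilon$. A subword of a path that contains $q$ moves of $i$ contains a cycle of $i$.*

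*Proof.* Only terms in $E_i$ change when $i$ moves. Let $e$ have ends $i,j$. If $j$ does not move during the cycle, the sum defining $z_e$ telescopes to zero. If $j$ moves, the word determines its state throughout. This proves the first claim.

The changes of $\gamma_i$ also telescope, so $\langle w,z\rangle$ is the sum of the gains of the moves of $i$. Finally, $q$ moves visit $q+1$ states, and two of them coincide. ∎

**Lemma 3.3.** *Let $V\subset\mathbb R^E$ be a subspace of dimension $r$. There are sets $P_i\subset E_i$ with $\sum_i|P_i|=2r$ such that restriction to $P_i$ is injective on $V\cap\mathbb R^{E_i}$.*

*Proof.* Choose a set $P$ of $r$ coordinates such that restriction to $P$ is injective on $V$, and put $P_i=P\cap E_i$. Each term has two ends. ∎

**Lemma 3.4.** *If $B\in\mathbb Z^{r\times E}$ has rank $r$ and $Y\subset\mathbb R^r$ is Borel, then $\mathbb P(Bw\in Y)\le\phi^r\operatorname{vol}(Y)$.*

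*Proof.* Choose a nonsingular $r\times r$ submatrix and condition on the weights outside its columns. Its determinant has absolute value at least one, so a change of variables gives the bound. ∎

**Lemma 3.5.** *Let $\rho\le N$ and $\omega\in\mathbb R^\rho$. Let $y_1,\dots,y_k\in\mathbb Z^\rho$ satisfy $\|y_j\|_\infty\le16N$. If the numbers $\delta_j=\langle\omega,y_j\rangle$ are positive and $\delta_{j+1}\le\delta_j/N^4$ for $j<k$, then $k\le2\rho+2$.*

The proof is given in Appendix A.

## 4 Bregman BCPG on Finite Sets

### 4.1 The per-block condition

Let $h_i$ be a Legendre function with $X_i\subset\operatorname{int}\operatorname{dom}h_i$. For a differentiable function $h$, write

$$D_h(b,a)=h(b)-h(a)-\langle\nabla h(a),b-a\rangle.$$

The coupling terms are affine in each block. Hence the per-block Lipschitz-like condition of [16] says that $L_ih_i-f_i$ is convex on $\operatorname{int}\operatorname{dom}h_i$. We assume this and take constant step sizes $\lambda_i\in(0,1/L_i]$.

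If $x_i=a$, the BCPG subproblem minimizes

$$g_i(b)+\langle\nabla_if(x),b-a\rangle+\lambda_i^{-1}D_{h_i}(b,a)$$

over $b$. Equivalently, it maximizes over $b\in X_i$ the *score*

$$F(x)-F(b,x_{\ne i})-\theta_i(a,b), \tag{4.1}$$

where $\theta_i(a,b)=\lambda_i^{-1}D_{h_i}(b,a)-D_{f_i}(b,a)$. We use only the properties

$$\theta_i(a,b)\ge0,\qquad\theta_i(a,a)=0. \tag{4.2}$$

Exact block minimization is the case $\theta_i=0$.

### 4.2 Algorithm

A *round* is a list of block indices in which every block occurs.

> **Algorithm 1 (BCPG with a prescribed schedule).**
>
> **Input:** a point $x^0\in X$, an order on each $X_i$, and a schedule $i_1,i_2,\dots$ formed by concatenating rounds.
>
> 1. At iteration $k$, replace block $i_k$ of $x^{k-1}$ by a maximizer of (4.1), obtaining $x^k$. Keep the current state if it is a maximizer. Otherwise take the first maximizer in the given order.
> 2. Stop after a round with no move.

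The cyclic method uses the round $(1,\dots,m)$ throughout. By (4.2), every move has positive gain. So there are fewer than $q^m$ moves, and the output is fixed by every block update.

### 4.3 Two tools

The first tool finds a stretch in which many of the moving blocks complete a cycle.

**Lemma 4.1.** *Every word of at least $q^2m^2$ moves has a nonempty subword in which at least a fraction $q^{-2}$ of the blocks that move do so at least $q$ times.*

*Proof.* Suppose not. Take a subword of length $q^{2j}$, $j\ge1$, involving $s$ blocks, and cut it into $q^2$ equal parts. The numbers of blocks involved in the parts add up to less than

$$(q-1)s+q^2\cdot s/q^2=qs.$$

Thus some part involves fewer than $s/q$ blocks.

Let $j$ be least with $q^j>m$, so that $q^{2j}\le q^2m^2$. Start from a subword of length $q^{2j}$ and repeat this step $j$ times. We reach one move involving fewer than $m/q^j<1$ blocks, a contradiction. ∎

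The second tool compares real numbers with an unknown threshold. Its cost does not depend on how close the numbers come to the threshold.

**Definition 4.2.** A *comparator* stores a closed interval $J$, initially $\mathbb R$, and a default answer, initially "no". It receives real queries one at a time. It answers "yes" to a query to the right of $J$, "no" to a query to the left of $J$, and gives the default answer to a query in $J$.

A query may carry a *correction*, which reverses the default before the answer is given. Correction number $2j$ also carries a digit in $\{1,\dots,N^4\}$. After answering that query, the comparator takes the segment between the queries of corrections $2j-1$ and $2j$ and divides it into $N^4$ equal closed parts. It replaces $J$ by the part named by the digit.

**Lemma 4.3.** *Let $U$ be $(\kappa,\infty)$ or $[\kappa,\infty)$. Fix $\rho\le N$ and $\omega\in\mathbb R^\rho$. Consider a finite sequence of queries of the form $\zeta=\langle\omega,y\rangle$, with $y\in\mathbb Z^\rho$ and $\|y\|_\infty\le8N$. With at most $4\rho+5$ suitably chosen corrections, the comparator answers every question "is $\zeta\in U$?" correctly.*

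*Proof.* Attach a correction exactly when the answer would otherwise be wrong. We maintain $\kappa\in J$, so corrections occur only at queries in $J$.

Consecutive corrected queries have opposite true answers. They are therefore distinct, and $\kappa$ lies in the closed segment between them. Hence each digit can be chosen to preserve $\kappa\in J$.

Let $\delta_j>0$ be the distance between the queries of corrections $2j-1$ and $2j$. The next two corrected queries lie in an interval of length $\delta_j/N^4$, so $\delta_{j+1}\le\delta_j/N^4$. Each $\delta_j$ is the inner product of $\omega$ with an integer vector whose entries are at most $16N$ in absolute value. By Lemma 3.5, there are at most $2\rho+2$ complete pairs of corrections. ∎

The comparator needs no knowledge of $\kappa$, $\omega$ or the vectors $y$.

### 4.4 Convergence

The starting point, the $\gamma_i$ and the $\theta_i$ may all depend on $w$ in what follows. The resulting events are Borel, since they are projections of finite unions of sets defined by linear inequalities.

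**Proposition 4.4.** *Let Assumption 3.1 hold. Fix $\varepsilon>0$ and a list $i_1,\dots,i_K$ with $K\le N^5$. Let $\mathcal B$ be the following event: for some $x^0$, some $\gamma_i$, and some $\theta_i$ satisfying (4.2), these $K$ updates make at least $q^2m^2$ moves with total gain at most $\varepsilon$. Then*

$$\mathbb P(\mathcal B)\le4\phi\varepsilon N^{300q^5}.$$

*Proof.* Take $w\in\mathcal B$ and a run witnessing this. Choose iterations $k_0<k\le k_1$ whose moves form a subword as in Lemma 4.1. Let $S$ be the set of blocks that move in this stretch, and put $s=|S|$.

The *trace* $\mathcal T$ consists of $k_0$, $k_1$, $S$ and the states $(x_i^k)_{i\in S}$ for $k_0\le k\le k_1$. It does not record the states of the other blocks. From now on, all iterations belong to this stretch.

*Step 1: a matrix determined by the trace.* Consider iteration $k$, with $i=i_k\in S$, $x=x^{k-1}$ and $a=x_i$. Suppose that the move $(i,a,b)$ has occurred earlier in the stretch, and let $\bar x$ be the point just before its first occurrence. Define

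$$d_b=\big[\psi(x)-\psi(b,x_{\ne i})\big]-\big[\psi(\bar x)-\psi(b,\bar x_{\ne i})\big].$$

Also put $d_a=0$. Then $d_b\in\mathbb Z^{E_i}$ and $\|d_b\|_\infty\le4N$. Terms with an end outside $S$ cancel, so $d_b$ is determined by the part of the trace before iteration $k$. The score of $b$ equals

$$\kappa_{i,a,b}+\langle w,d_b\rangle, \tag{4.3}$$

where $\kappa_{i,a,b}$ is its score at $\bar x$ and $\kappa_{i,a,a}=0$.

We maintain a list of linearly independent vectors, initially empty. Call a state $b$ *known* at iteration $k$ if $d_b$ is defined and lies in the span of the current list. The state $a$ is always known.

*Flag* the iteration if the state $b$ actually chosen is not known. In that case, either $(i,a,b)$ occurs for the first time, or $d_b$ lies outside the span. In the latter case, append $d_b$ to the list.

Let $v_1,\dots,v_p$ be the final list and $V$ its span. There are at most $q^2s+p$ flags. Each number

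$$y_j=\langle w,v_j\rangle$$

is the difference between the gains of two moves of the run. Hence $y=(y_1,\dots,y_p)\in[-\varepsilon,\varepsilon]^p$.

Next, go through the cycles in the trace in a fixed order. Append the vector of a cycle whenever it is independent of the vectors already listed. Let $B(\mathcal T)$ be the integer matrix whose rows are the resulting $r$ vectors. It has rank $r$, and both $B(\mathcal T)$ and $p$ depend only on $\mathcal T$. By Lemma 3.2,

$$B(\mathcal T)w\in\{y\}\times[0,\varepsilon]^{r-p}. \tag{4.4}$$

At least $s/q^2$ blocks $i$ have a cycle. Its vector is a nonzero element of $\mathbb R^{E_i}$ lying in the row space of $B(\mathcal T)$. Lemma 3.3 therefore gives

$$1\le s\le2q^2r. \tag{4.5}$$

*Step 2: the unflagged iterations.* At an unflagged iteration, the chosen state is the best of the known states. It is thus determined by pairwise comparisons among them.

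By (4.3), a known state $b$ is preferred to a known state $b'$ exactly when

$$\zeta=\langle w,d_b-d_{b'}\rangle$$

lies in a right half-line with endpoint $\kappa_{i,a,b'}-\kappa_{i,a,b}$. The tie-breaking rule decides whether the endpoint is included. This half-line depends only on $(i,a,b,b')$.

Use one comparator for each such quadruple, so at most $q^3$ per block. At each unflagged iteration, submit the query $\zeta$ for every ordered pair of distinct known states.

All vectors $d_b-d_{b'}$ used for block $i$ belong to $V\cap\mathbb R^{E_i}$, and their entries are at most $8N$ in absolute value. Apply Lemma 3.3 to $V$. Since restriction to $P_i$ is injective on this subspace, there is $\omega_i\in\mathbb R^{P_i}$ with

$$\langle w,d\rangle=\langle\omega_i,d|_{P_i}\rangle\qquad\text{for all }d\in V\cap\mathbb R^{E_i}.$$

By Lemma 4.3, all comparators answer correctly with a total number of corrections at most

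$$\sum_{i\in S}q^3(4|P_i|+5)\le q^3(8p+5s).$$

*Step 3: a short message.* Form a message $\alpha$ from the following records:

- the header $(k_0,k_1,p,r)$;
- for each $i\in S$, its index and its initial state;
- for each flag, the iteration and the state chosen;
- for each correction, the iteration, the states $b,b'$, and the digit if there is one.

By (4.5), the number of records is at most

$$1+s+(q^2s+p)+q^3(8p+5s)\le14q^5r.$$

Number the states of each block, and pad the message with blank records to this length. A record then has at most $5(N^5+1)^4\le N^{21}$ possible values. So at most $N^{300q^5r}$ messages have a given value of $r$.

*Step 4: the pair $(\alpha,y)$ determines the trace.* We describe a decoder that knows the schedule and the functions $\psi_e$. It has no access to $w$, $\gamma_i$, $\theta_i$ or the states outside $S$.

The decoder reads the initial states from $\alpha$ and goes through the iterations in order. If $i_k\notin S$, nothing changes. Otherwise it computes the vectors $d_b$ and the known states from the part of the trace already recovered.

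At a flagged iteration, it reads the new state from $\alpha$ and updates its list of vectors as in Step 1.

At an unflagged iteration, it expresses each $d_b-d_{b'}$ as a combination $\sum_jc_jv_j$ of the vectors listed so far. It submits the number $\sum_jc_jy_j$ to the appropriate comparator, together with any correction recorded in $\alpha$. It then selects the state that wins all its comparisons.

If an instruction cannot be carried out, the decoder reports failure. For the pair $(\alpha,y)$ of our run, the submitted numbers are the true queries. By induction on the iteration, the decoder outputs $\mathcal T$.

*Step 5: a volume estimate.* Fix any message $\alpha$, with parameters $p$ and $r$. Consider the finitely many possible traces having these parameters. For each such trace $\mathcal T$, let

$$Y(\alpha,\mathcal T)=\{y\in[-\varepsilon,\varepsilon]^p:\text{ the decoder maps }(\alpha,y)\text{ to }\mathcal T\}.$$

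These sets are Borel and do not depend on $w$. For fixed $\alpha$ they are pairwise disjoint, because the decoder is deterministic.

By (4.4) and Step 4, every $w\in\mathcal B$ satisfies

$$B(\mathcal T)w\in Y(\alpha,\mathcal T)\times[0,\varepsilon]^{r-p}$$

for some $\alpha$ and $\mathcal T$. By Lemma 3.4, the probabilities of these events, summed over $\mathcal T$ for a fixed $\alpha$, are at most

$$\phi^r\varepsilon^{r-p}\sum_{\mathcal T}\operatorname{vol}Y(\alpha,\mathcal T)\le(2\phi\varepsilon)^r.$$

When $p=0$, we give the one-point space $\mathbb R^0$ volume one.

Summing over messages gives $\mathbb P(\mathcal B)\le\sum_{r\ge1}\beta^r$, where $\beta=2\phi\varepsilon N^{300q^5}$. This sum is at most $2\beta$ if $\beta\le1/2$. If $\beta>1/2$, the claimed bound exceeds one. ∎

**Theorem 4.5.** *Let Assumption 3.1 hold. Let the schedule be independent of $w$, with rounds of length at most $N$. Let $T(w)$ be the number of rounds of Algorithm 1 that contain a move, maximized over all starting points, all $\gamma_i$ with $|\gamma_i|\le N$, and all $\theta_i$ satisfying (4.2). Then*

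$$\mathbb E\,T\le\phi N^{300q^5+10}.$$

*Proof.* Condition on the schedule and divide it into windows of $N^4$ rounds. Each window has at most $N^5$ iterations.

Suppose that $T\ge2jN^4$ for an integer $j\ge1$. In a run witnessing this, each of the first $2j$ windows contains at least $N^4\ge q^2m^2$ moves. By (3.1), at least $j$ of these windows have total gain at most $\varepsilon=4N^2/j$.

Thus the event of Proposition 4.4 occurs for at least $j$ of these $2j$ fixed windows. Markov's inequality gives

$$\mathbb P(T\ge2jN^4)\le32\phi N^{300q^5+2}/j.$$

Since $T\le q^m$ and $\sum_{j\le q^m}1/j\le N^2$, we obtain

$$\mathbb E\,T\le2N^4\big(1+32\phi N^{300q^5+4}\big)\le\phi N^{300q^5+10}.\qquad∎$$

The theorem covers the cyclic schedule, essentially cyclic schedules of period at most $N$, and a new random permutation in each sweep.

**Corollary 4.6.** *Let Assumption 3.1 hold, and draw the indices $i_k$ uniformly, independently of each other and of $w$. The expected number of iterations of Algorithm 1, from the worst starting point, is at most $\phi N^{C(q)}$ for a constant $C(q)$.*

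*Proof.* End a round as soon as every block has been drawn. The rounds are independent, and their lengths $\tau$ satisfy $\mathbb P(\tau>k)\le me^{-k/m}$. Hence the length $K$ of a window of $N^4$ rounds satisfies

$$\mathbb E\max\{N,K\}^{300q^5}\le N^{C'(q)}.$$

Given the schedule, apply Proposition 4.4 to each window with $\max\{N,K\}$ in place of $N$. Average over the schedule and repeat the proof of Theorem 4.5. This gives $\mathbb ET\le\phi N^{C''(q)}$.

The event $\{T\ge t-1\}$ depends only on $w$ and the first $t-1$ rounds. The expected total length of the first $T+1$ rounds is therefore $(1+\mathbb ET)\,\mathbb E\tau$, and $\mathbb E\tau\le m^2$. ∎

**Remark 4.7.** If $\theta_i(a,b)$ is at least inverse polynomial whenever $a\ne b$, a polynomial bound follows directly from (3.1). The content of Theorem 4.5 is that no such margin is needed. We have not tried to optimize the exponent.

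## 5 Arbitrary selection rules

The decoder in Section 4 must know which block is examined next. A rule that inspects the weights requires a different argument.

Throughout this section, put

$$\ell=N^4,\qquad D=2\big(1+\lfloor\log_2\log_2\ell\rfloor\big).$$

Since $N\ge16$, we have $D\le N$.

### 5.1 Organizing a path into a tree

All trees below are rooted and ordered, and each internal node has two children. The leaves are labelled by moves. Each node represents the word formed by the leaves below it.

Fix a word of $\ell$ moves. If block $i$ moves at positions $t_1<t_2<\cdots$, its *arcs* are the intervals

$$[t_1,t_q],\quad[t_q,t_{2q-1}],\quad[t_{2q-1},t_{3q-2}],\quad\dots$$

Each arc contains $q$ moves of $i$. An arc is *isolated* in a tree if the smallest node containing it contains no other arc of the same block.

**Lemma 5.1.** *Every word of $\ell$ moves has a tree with at least $\ell/(4qD)$ isolated arcs.*

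*Proof.* The *cut* $c\in\{1,\dots,\ell-1\}$ lies between positions $c$ and $c+1$. A total order on the cuts defines a tree: split the word at its highest cut, and continue recursively in both parts.

Compare the arcs of one block by their highest cuts. An arc that is lower than both adjacent arcs is isolated. Indeed, the smallest node containing it splits at a cut of that arc, and this is the highest cut in the node. The node therefore misses a cut in each adjacent arc. Being an interval, it contains no other arc of the block.

Let $\operatorname{val}(c)$ be the exponent of the largest power of two dividing $c$. We use the $D$ lexicographic orders given by

$$\big(\lfloor\operatorname{val}(c)/2^u\rfloor,\ \pm c\big),\qquad0\le u\le\lfloor\log_2\log_2\ell\rfloor. \tag{5.1}$$

We claim that, among any three consecutive arcs of a block, the middle one is a local maximum or a local minimum for at least one of these orders.

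Let $a_1,a_2,a_3$ be the largest valuations of cuts in the three arcs. An interval of positive integers has a unique element of largest valuation. So $a_1\ne a_2$ and $a_2\ne a_3$. If the triple is not monotone, take $u=0$.

Suppose that $a_1<a_2<a_3$. Let $u_1$ be the highest binary position at which $a_1$ and $a_2$ differ, and define $u_2$ likewise for $a_2$ and $a_3$. The number $a_2$ has digit one at $u_1$ and digit zero at $u_2$, so $u_1\ne u_2$.

Take $u=\max\{u_1,u_2\}$ and the minus sign in (5.1). For one adjacent pair of arcs, the first components increase. For the other pair they are equal, so the earlier arc is higher. The middle arc is therefore a local extremum. The decreasing case is symmetric, with the plus sign. This proves the claim.

There are at least $\ell/q-m$ arcs, and at least $\ell/q-3m$ of them have two adjacent arcs. Some order therefore has at least $(\ell/q-3m)/D$ local extrema. For each block, local maxima and minima alternate. So the number of local minima is at least

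$$\frac12\Big(\frac{\ell/q-3m}{D}-m\Big)\ge\frac{\ell}{4qD},$$

where we used $\ell/(qD)\ge N^2\ge8m$. ∎

A *mark* at an internal node consists of a cycle occurring at a specified position in the word of that node, together with a term $e$, called its *pivot*. A *marked tree* is a tree with a set of marks such that, for every mark,

- the vector of its cycle is nonzero at its pivot;
- the vector of every other mark at or below its node vanishes at this pivot.

A marked tree is *$\varepsilon$-slow* if $|\langle w,z\rangle|\le\varepsilon$ for the vector $z$ of every mark.

**Lemma 5.2.** *A descent path with $\ell$ moves and total gain at most $\varepsilon$ yields an $\varepsilon$-slow marked tree with $\ell$ leaves and at least $\ell/(16qD)$ marks.*

*Proof.* Take the tree of Lemma 5.1. In each isolated arc of a block $i$, choose a cycle of $i$. Its vector is nonzero by Lemma 3.2. Choose a pivot in its support, with ends $i$ and $j$. Place this candidate mark at the smallest node containing the arc.

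Choose a uniformly random set $A$ of blocks, and keep a candidate when $i\in A$ and $j\notin A$. Some $A$ keeps at least a quarter of the candidates.

Consider a kept mark. Any other vector that is nonzero at its pivot belongs to a cycle of $i$ or of $j$. No mark of $j$ is kept. By isolation, no other mark of $i$ lies at or below the node. So we have a marked tree, and it is $\varepsilon$-slow by Lemma 3.2. ∎

### 5.2 The longest descent path

**Theorem 5.3.** *Let Assumption 3.1 hold. Let $\Lambda(w)$ be the length of the longest descent path, maximized over all $\gamma_i$ with $|\gamma_i|\le N$. Then*

$$\mathbb E\,\Lambda\le\phi N^{64qD+24}=\phi N^{O(q\log\log N)}.$$

*Proof.* Fix $\varepsilon>0$ and put $M=N^{64qD}$. Give a marked tree with $j$ marks the mass $M^j$. Let $Z_k(w)$ be the total mass of the $\varepsilon$-slow marked trees with $k$ leaves. Then $Z_1\le mq^2\le N^3$.

For $2\le k\le\ell$, put

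$$Y_k=\sum_{a=1}^{k-1}Z_aZ_{k-a}.$$

For $\Phi\subset E$, let $Z_{k,\Phi}$ be the part of $Z_k$ coming from trees whose root has the set of pivots $\Phi$. Marks at one node have distinct pivots, so such a root has $|\Phi|$ marks. Clearly $Z_{k,\emptyset}=Y_k$.

Let $Y_{k,\Phi}$ be the part of $Y_k$ coming from pairs of trees in which all vectors of marks vanish on $\Phi$. Then $Y_{k,\Phi}\le Y_k$, and $Y_{k,\Phi}$ depends only on the weights outside $\Phi$. The two subtrees of a tree counted in $Z_{k,\Phi}$ form such a pair.

Given the pair, there are at most $\ell^{2|\Phi|}$ choices for the cycles at the root. The vector with pivot $e$ has a nonzero integer entry at $e$ and vanishes on $\Phi\setminus\{e\}$. Conditional on the weights outside $\Phi$, all marks at the root are thus slow with probability at most $(2\phi\varepsilon)^{|\Phi|}$. Hence

$$\mathbb E\big[Z_{k,\Phi}\mid w_{E\setminus\Phi}\big]\le(2\phi\varepsilon M\ell^2)^{|\Phi|}\,Y_{k,\Phi}.$$

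Put $\beta=2\phi\varepsilon M\ell^2N$. The conditional Markov inequality gives

$$\mathbb P\big(Z_{k,\Phi}>N^{-|\Phi|}Y_{k,\Phi}\big)\le\beta^{|\Phi|}. \tag{5.2}$$

Take the union of these events over $k\le\ell$ and nonempty $\Phi$. If $N\beta\le1$, its probability is at most

$$\ell\big((1+\beta)^N-1\big)\le2\ell N\beta.$$

The bound $2\ell N\beta$ is trivial if $N\beta>1$.

Outside this union, we have for all $2\le k\le\ell$

$$Z_k\le(1+1/N)^N\,Y_k\le3\sum_{a=1}^{k-1}Z_aZ_{k-a}.$$

Comparison with the recursion for the Catalan numbers gives

$$Z_\ell\le12^{\ell-1}N^{3\ell}<N^{4\ell}.$$

The tree of Lemma 5.2 would by itself have mass at least $M^{\ell/(16qD)}=N^{4\ell}$. Consequently,

$$\mathbb P(\text{some descent path of }\ell\text{ moves has total gain}\le\varepsilon)\le2\ell N\beta=4\phi\varepsilon N^{64qD+14}.$$

If $\Lambda\ge j\ell$, then (3.1) provides such a path with $\varepsilon=4N^2/j$. Thus

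$$\mathbb P(\Lambda\ge j\ell)\le16\phi N^{64qD+16}/j.$$

Summing over $j\le q^m$ yields

$$\mathbb E\,\Lambda\le N^4\big(1+16\phi N^{64qD+18}\big)\le\phi N^{64qD+24}.\qquad∎$$

### 5.3 Application

Weighted Max-Cut on a graph $(\{1,\dots,m\},E)$ is equivalent to

$$\min_{x\in\{-1,1\}^m}\ \sum_{\{i,j\}\in E}w_{ij}x_ix_j.$$

Take $f_i(x_i)=h_i(x_i)=x_i^2/2$, which adds only a constant on the feasible set, and let $\lambda_i=L_i=1$. Then $\theta_i=0$, and Algorithm 1 is FLIP: the examined vertex changes side exactly when this increases the cut.

**Corollary 5.4.** *Consider any graph with $m\ge16$ vertices, whose edge weights are independent in $[-1,1]$ with densities at most $\phi$. From the worst initial cut, the expected number of moves of FLIP is*

1. *at most $\phi m^{C}$, for an absolute constant $C$, if the vertices are scanned cyclically, or in a new random order in each sweep, or if a uniformly random improving vertex is moved;*
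2. *at most $\phi m^{O(\log\log m)}$ under every selection rule.*

*Proof.* Use $q=2$ and $N=m^2$ in Theorem 4.5, Corollary 4.6 and Theorem 5.3. Under uniform sampling, the next vertex to move is uniform among the improving vertices. ∎

For fixed $q$, the same theorems apply to Max-$q$-Cut, where $\psi_e$ indicates that the two ends have the same state. They also apply when each $\psi_e$ indicates one pair of states, so that the entries of the pairwise tables are perturbed independently. In this model, Theorem 4.5 gives a polynomial smoothed bound on every graph for iterated conditional modes on pairwise Markov random fields [4] with polynomially bounded unary terms. It gives the same bound for round-robin best response in network coordination games [6].

## 6 Conclusion and Future Work

For pairwise problems with a bounded number of states per block, random perturbation of the coupling weights makes the cyclic BCPG method terminate in polynomial expected time. This holds on every graph, from every starting point, and up to the limiting step size. For arbitrary selection rules, the exponent is at most of order $q\log\log N$.

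Three questions remain open here. The first is whether the factor $\log\log N$ can be removed, even just for maximum block improvement. The second is whether the exponent must grow with $q$. The third concerns continuous blocks, such as those in the Poisson and sparse regression models of [16]. Our proofs use the integrality of the coupling terms and do not cover those models.

## A Proof of Lemma 3.5

We may assume that $k,\rho\ge1$. Put $R=N^4$ and consider the polyhedron

$$\big\{\xi\in\mathbb R^\rho:\ \langle\xi,y_j-Ry_{j+1}\rangle\ge0\ \ (j<k),\quad\langle\xi,y_k\rangle\ge1\big\}.$$

It contains $\omega/\delta_k$. Its defining coefficients are integers of absolute value at most $32NR$.

A minimal nonempty face of this polyhedron is the solution set of a linearly independent subsystem of its constraints, taken as equations. Choose a nonsingular square submatrix of full size in that subsystem, and set the other coordinates to zero. Cramer's rule gives a point $\xi$ of the polyhedron with

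$$\|\xi\|_\infty\le\rho!\,(32NR)^\rho\le(32N^2R)^\rho\le R^{2\rho}.$$

It follows that

$$R^{k-1}\le\langle\xi,y_1\rangle\le16N^2R^{2\rho}\le R^{2\rho+1},$$

and hence $k\le2\rho+2$. ∎
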